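# Data-Driven Global Stabilization of Unknown Infinite Networks Beyond Polynomial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the decentralized stabilization of infinite networks of unknown polynomial subsystems, with bounded coefficients and out-degrees, from one noisy trajectory per subsystem. The existing guarantee needs a polynomial controller that works for every model consistent with the data. We prove that no such controller exists for an underactuated subsystem with a constant input matrix and a complete dictionary of even degree, under any strict noise bound, however small. We then overcome this obstruction with a damping term that need not be polynomial. Suppose that the *true* network alone has a sum-of-quadratics Lyapunov function under decentralized polynomial feedback, and that its leading terms satisfy a LaSalle-type condition uniformly. If the noise is uniformly small relative to the excitation, then one static decentralized feedback makes *all* consistent networks uniformly globally exponentially stable, and the loss in decay rate is at most linear in the noise. For constant nonzero input matrices and complete dictionaries, the LaSalle-type condition is generic at each subsystem, even with a single input. For constant input matrices whose data uniformly pass an eigenvalue test, we also give a closed-form controller that needs no small-gain condition.

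## 1 Introduction

Vehicle platoons, power grids and satellite formations contain many interacting units, and their number is often not fixed. A countably infinite model gives stability estimates that do not depend on this number. When the units are also unknown, their controllers must be computed from measurements. Noisy measurements leave a set of possible models, and a guarantee has to cover all of them.

### 1.1 Key Challenges and Recent Studies

For known models, Kawan et al. (2021) combine input-to-state stability (ISS) Lyapunov functions of infinitely many subsystems under a spectral small-gain condition. Zaker et al. (2026a, Theorems 3.7, 3.10 and 4.1) obtain such functions from noisy data of polynomial subsystems. They conclude uniform global asymptotic stability (UGAS) under three main hypotheses: a polynomial matrix inequality is feasible at every subsystem, the couplings or bounds on them are known, and the resulting gains pass the small-gain test. Linear subsystems are treated by Zaker et al. (2026b).

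Our statement numbers refer to the first version of Zaker et al. (2026a). A later version uses integral data, has a program whose size is independent of the number of neighbors, and allows reconfiguration. The obstruction proved here does not depend on the data model.

These results do not say when their hypotheses can be met. Suppose that the network could be stabilized if its model were known. Do sufficiently accurate data then suffice? Continuity does not settle this, because an arbitrarily small error in a leading coefficient can dominate the Lyapunov inequality at large states.

### 1.2 Literature Overview on Data-Driven Control

For a single polynomial system with noisy data, Guo et al. (2022), Bisoffi et al. (2022) and Chen et al. (2025) design polynomial controllers by sum-of-squares programming. Huang et al. (2025) obtain rational controllers. They also give an example in which a constant Lyapunov matrix works for the true system but is too conservative for the set of consistent systems.

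We build on several classical ideas. Index obstructions to stabilization go back to Krasnosel'skii & Zabreiko (1984); see also Coron (1990). Damping feedback is due to Jurdjevic & Quinn (1978), and Faubourg & Pomet (2000) deform weak homogeneous Lyapunov functions into strict ones. Robustness through homogeneous approximation is developed by Rosier (1992) and Andrieu et al. (2008). Composition by supply rates is due to Willems (1972), and domination of couplings by high gain appears in Khalil & Saberi (1982). Bedrossian et al. (2024) study a related genericity question for partially damped Euler-type equations.

### 1.3 Our Contributions

All network results assume bounded coefficients and out-degrees.

(i) **A certificate for the true network suffices.** Our main result, Theorem 4.3, assumes a quadratic certificate only for the true model, together with a uniform nondegeneracy condition on its leading terms. For uniformly small noise-to-excitation ratios, our design is guaranteed to succeed, and it stabilizes all consistent networks exponentially at nearly the model-based rate. Input matrices may depend on the state, and the certificate need not come from a small-gain argument.

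(ii) **Polynomial and rational designs cannot achieve this.** Consider an underactuated subsystem with a constant input matrix and a complete dictionary of even degree. No pole-free rational feedback globally stabilizes all models near it (Theorem 3.2). On this class, under a strict noise bound, the conditions of Zaker et al. (2026a) are never feasible. The controller classes of the data-driven works in Section 1.2 fail as well.

(iii) **Nondegeneracy is generic and cannot be omitted.** For a constant nonzero input matrix and a complete dictionary, it holds after almost every energy-preserving change of the leading terms (Proposition 3.7). In some exceptional cases no controller exists (Remark 3.8).

(iv) **An eigenvalue test replaces the small-gain condition under full actuation.** For constant input matrices, if the data pass this test uniformly, a closed-form controller achieves any decay rate without prior bounds on the couplings (Theorem 4.6). For complete dictionaries of even degree, the test is necessary for rational stabilization of all consistent subsystem models, apart from boundary cases.

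Result (i) has a price. The design scans a finite grid of local candidates, and its noise threshold is not explicit in general.

### 1.4 Organization

Section 2 states the problem. Section 3 contains the subsystem results, and Section 4 the network results. Section 5 treats single-torque spacecraft with an explicit noise threshold, and Section 6 concludes.

### 1.5 Notation

We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\partial f$ for the Jacobian of $f$. Semicolons denote vertical stacking. A map is *homogeneous of degree $j$* if $h(tx)=t^jh(x)$ for all $t>0$. A feedback is *rational* if it is a polynomial map divided by a polynomial without real zeros; this includes polynomial feedback.

## 2 Problem Description

### 2.1 Subsystem Description

For $i\in\mathbb N^+$, consider

$$
\Sigma_i:\quad \dot x_i=A_i\mathcal F(x_i)+B_i\mathcal G(x_i)u_i+D_iw_i,\qquad w_i=(x_j)_{j\in\mathbf M_i},\tag{2.1}
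$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $\mathbf M_i\subset\mathbb N^+\setminus\{i\}$ is finite and known. The dictionaries of monomials $\mathcal F(x)=\Psi(x)x$ and $\mathcal G(x)$ are known and have degrees $d\ge2$ and $d'\ge0$. The matrices $S_i=[A_i\ B_i\ D_i]$ and $R_i=[A_i\ B_i]$ are unknown. We use one pair of dictionaries to simplify the notation. Finitely many pairs and dimensions are handled by taking the worst constants.

We call $\mathcal F$ *complete* if it lists all monomials of degrees $1,\dots,d$. This is the natural choice when only a degree bound is known. The input matrix is *constant* if $\mathcal G=I_m$, and such a subsystem is *underactuated* if $\operatorname{rank}B_i<n$.

### 2.2 Infinite Networks

The network state is $\mathbf x=(x_i)_{i\in\mathbb N^+}\in X=\ell^2(\mathbb N^+,\mathbb R^n)$. The following assumption holds throughout.

**Assumption 2.1.** We have $\sup_i\|S_i\|<\infty$, and there is $q\ge1$ such that each index belongs to at most $q$ of the sets $\mathbf M_i$.

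It follows that $\sum_i|w_i|^2\le q|\mathbf x|^2$. A decentralized feedback $u_i=k_i(x_i)$ is *admissible* if $k_i(0)=0$ and the $k_i$ are Lipschitz on bounded sets, uniformly in $i$. The closed-loop vector field is then Lipschitz on bounded subsets of $X$. Hence maximal solutions exist, are unique, and are global unless they become unbounded in finite time.

### 2.3 UGES Property and Model-Based Certificates

The closed loop is *uniformly globally exponentially stable* (UGES) if there are $M,\lambda>0$ such that all solutions satisfy $|\mathbf x(t)|\le Me^{-\lambda t}|\mathbf x(0)|$ for $t\ge0$. It is UGAS if such an estimate holds with a $\mathcal{KL}$ function on the right.

**Definition 2.2.** Functions $s_i$, called *supply rates*, are *balanced* if

$$
\limsup_{I\to\infty}\sum_{i\le I}s_i(x_i,w_i)\le0\qquad\text{for all }\mathbf x\in X.
$$

Given balanced supply rates and $\kappa>0$, a *model-based certificate* for $\Sigma_i$ consists of a matrix $P_i\succ0$ and a polynomial map $K_i$ with $K_i(0)=0$ such that, for all $x$ and $w$,

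$$
2x^\top P_i\big(A_i\mathcal F(x)+B_i\mathcal G(x)K_i(x)+D_iw\big)+\kappa x^\top P_ix\le s_i(x,w).\tag{2.2}
$$

If every subsystem has a certificate, then $s_j(0,w)\ge0$ for all $j$ and $w$. Applying the balance condition to a state supported at $i$ then gives

$$
s_i(x,0)\le0.\tag{2.3}
$$

**Remark 2.3.** Suppose that the functions $V_i=x^\top P_ix$ satisfy $\dot V_i\le-\kappa_iV_i+\rho_i|w_i|^2$ and the uniform bounds and small-gain condition of Zaker et al. (2026a, Theorem 4.1). By Kawan et al. (2021), there are $\kappa>0$ and weights $\mu_i$, bounded above and away from zero, such that

$$
\sum_{i:\,j\in\mathbf M_i}\mu_i\rho_i\le(\kappa_j-\kappa)\mu_j\lambda_{\min}(P_j)\qquad\text{for all }j.
$$

Therefore the supply rates

$$
s_i(x,w)=\mu_i\big(\rho_i|w|^2-(\kappa_i-\kappa)x^\top P_ix\big)\tag{2.4}
$$

are balanced, and (2.2) holds with $\mu_iP_i$ in place of $P_i$. More generally, suppose that $\mathcal V=\sum_ix_i^\top P_ix_i$ satisfies $\dot{\mathcal V}\le-\kappa\mathcal V$ under decentralized polynomial feedback. Then we obtain certificates by taking $s_i$ to be the left side of (2.2).

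> **Problem 2.4.** Suppose that model-based certificates exist but are unknown. From one noisy trajectory per subsystem, construct an admissible feedback that makes every network consistent with the data UGES.

## 3 Data-Driven Design of Local Controllers

### 3.1 Data Collection

Let the columns of $\mathbf J_i$, $\mathbf G_i$ and $\mathbf W_i$ be $T$ samples of $\mathcal F(x_i)$, $\mathcal G(x_i)u_i$ and $w_i$. Let $\mathbf Y_i$ contain the corresponding approximations of $\dot x_i$. Then

$$
\mathbf Y_i=S_i\mathbf Q_i-\Delta_i,\qquad \mathbf Q_i=[\mathbf J_i;\mathbf G_i;\mathbf W_i],
$$

where the noise $\Delta_i$ is unknown. We use the noise model of Zaker et al. (2026a) throughout.

**Assumption 3.1.** We have $\Delta_i\Delta_i^\top\preceq\Lambda_i\Lambda_i^\top$ for a known matrix $\Lambda_i$.

The bound is *strict* if it holds with $\prec$. The set of consistent models is

$$
\mathcal S_i=\{S:(\mathbf Y_i-S\mathbf Q_i)(\mathbf Y_i-S\mathbf Q_i)^\top\preceq\Lambda_i\Lambda_i^\top\}.
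$$

A *consistent network* is given by a bounded sequence of models, one from each $\mathcal S_i$.

When $\mathbf Q_i$ has full row rank, let $\hat S_i=[\hat R_i\ \hat D_i]=\mathbf Y_i\mathbf Q_i^\top(\mathbf Q_i\mathbf Q_i^\top)^{-1}$ and

$$
E_i=\Lambda_i\Lambda_i^\top-(\mathbf Y_i-\hat S_i\mathbf Q_i)(\mathbf Y_i-\hat S_i\mathbf Q_i)^\top,\qquad 
\eta_i=\frac{\|\Lambda_i\|}{\sigma_{\min}(\mathbf Q_i)}.
$$

We call $\eta_i$ the *noise-to-excitation ratio*. Completing the square, as in Bisoffi et al. (2022), gives

$$
\mathcal S_i=\{\hat S_i+E_i^{1/2}\Upsilon(\mathbf Q_i\mathbf Q_i^\top)^{-1/2}:\|\Upsilon\|\le1\}.\tag{3.1}
$$

In particular, $\|S-\hat S_i\|\le\eta_i$ for all $S\in\mathcal S_i$. Finally, let $\Pi_i$ be the orthogonal projector onto $\ker[\mathbf J_i;\mathbf W_i]$, and set

$$
\Gamma_i=\mathbf Y_i\Pi_i\mathbf Y_i^\top-\Lambda_i\Lambda_i^\top.\tag{3.2}
$$

### 3.2 An Obstruction to Rational Controllers

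The next theorem restricts neither the degree of the controller nor the form of a Lyapunov function.

**Theorem 3.2.** *Let $d$ be even, and let $\mathcal F$ contain the $d$-th power of every coordinate. Let $\operatorname{rank}B^0<n$, and let $k$ be rational. Suppose that the origin is a locally asymptotically stable equilibrium of $F=A^0\mathcal F+B^0k$. Then there are matrices $A$ arbitrarily close to $A^0$ for which $A\mathcal F+B^0k$ has a nonzero equilibrium.*

**Proof.** Suppose that, for some $\gamma>0$, no $A$ with $\|A-A^0\|\le\gamma$ has this property. We compute the parity of the Brouwer degree of $F$ in two ways.

*Step 1: the degree is odd.* For $x\ne0$, the matrix $A^0-F(x)\mathcal F(x)^\top/|\mathcal F(x)|^2$ produces an equilibrium at $x$. Hence, for some $\gamma'>0$,

$$
|F(x)|>\gamma|\mathcal F(x)|\ge\gamma'|x|^d\qquad(x\ne0).\tag{3.3}
$$

Thus $F$ is proper and vanishes only at the origin. An asymptotically stable equilibrium has index $(-1)^n$ (Krasnosel'skii & Zabreiko 1984, Theorem 52.1). So the degree of $F$ is odd.

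*Step 2: the degree counts ends of a curve.* Choose a unit vector $v$ with $v^\top B^0=0$, and orthonormal coordinates in the target space such that $F_1=v^\top F$. Then $F_1=v^\top A^0\mathcal F$ is a polynomial of degree at most $d$. Let $\phi$ be its homogeneous part of degree $d$.

By Sard's theorem, $(F_2,\dots,F_n)$ has a regular value $z$. Its preimage $\mathcal C$ is a closed smooth real algebraic curve, possibly empty. For $n=1$, take $\mathcal C=\mathbb R$. The curve has finitely many components, each diffeomorphic to a circle or a line. By (3.3), $F_1$ tends to $+\infty$ or $-\infty$ along each end of $\mathcal C$.

Let $t$ be a regular value of $F_1|_{\mathcal C}$, so that $(t,z)$ is a regular value of $F$. A circle contains an even number of solutions of $F_1=t$. A line contains an odd number exactly when $F_1\to+\infty$ at precisely one of its ends. The degree of $F$ therefore has the parity of the number of ends along which $F_1\to+\infty$.

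*Step 3: this number is even.* The set

$$
\mathcal C^*=\{0\}\cup\{x/|x|^2:x\in\mathcal C\setminus\{0\}\}
$$

is algebraic and has dimension at most one. Indeed, if polynomials $\psi_j$ define $\mathcal C$, then the polynomials $|y|^{2r}\psi_j(y/|y|^2)$, with $r>\max_j\deg\psi_j$, define $\mathcal C^*$.

Near a non-isolated point, a real algebraic curve is a finite union of injectively parametrized analytic open arcs through that point, which meet only there (Milnor 1968, Lemma 3.3). The ends of $\mathcal C$ correspond to the halves of these arcs at the origin. An arc $\tau\mapsto a\tau^j+O(\tau^{j+1})$ with $a\ne0$ has two halves, with limit directions $a/|a|$ and $(-1)^ja/|a|$. Inversion preserves directions. So the ends of $\mathcal C$ come in pairs whose limit directions agree up to sign.

Along an end with limit direction $a$, we have $F_1(x)/|x|^d\to\phi(a)$. This limit is nonzero by (3.3), because the other components of $F$ are constant on $\mathcal C$. Since $\phi$ is even, $F_1$ has the same sign on both ends of a pair. The number in Step 2 is therefore even, contradicting Step 1. ∎

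**Corollary 3.3.** *Let $\mathcal G=I_m$, and let $\mathcal F$ be as in Theorem 3.2. Suppose that either*

*(a) $\Sigma_i$ is underactuated and its noise bound is strict, or*

*(b) $\mathbf Q_i$ has full row rank, $E_i\succ0$, and $\Gamma_i\not\succeq0$.*

*Then no rational feedback globally asymptotically stabilizes all models in $\mathcal S_i$ with $w_i=0$. If $i$ lies on no directed cycle of the network, then no admissible rational feedback makes all consistent networks UGAS.*

**Proof.** For the first claim, it suffices by Theorem 3.2 to find an interior point of $\mathcal S_i$ whose input matrix has rank less than $n$. In case (a), $S_i$ is such a point.

In case (b), drop the index and choose $v$ with $v^\top\Gamma v<0$. There is a row vector $z$ with zero input block such that $z\mathbf Q=v^\top\mathbf Y(I-\Pi)$. Then $|v^\top\mathbf Y-z\mathbf Q|<|\Lambda^\top v|$. The least-squares residual is orthogonal to the rows of $\mathbf Q$, so this inequality reads $|(z-v^\top\hat S)\mathbf Q|^2<v^\top Ev$. Consequently,

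$$
S^0=\hat S+\frac{Ev}{v^\top Ev}(z-v^\top\hat S)
$$

has the form (3.1) with $\|\Upsilon\|<1$, and it is an interior point. Since $v^\top S^0=z$, we have $v^\top B^0=0$.

For the second claim, start the network in a state supported at $i$. The subsystems upstream of $i$ receive input only from one another, and $i$ is not among them. By uniqueness they stay at zero, so $w_i\equiv0$. UGAS of all consistent networks would thus contradict the first claim. ∎

In case (a), only $A_i$ is perturbed, so knowing $B_i$ and $D_i$ does not help. The matrix inequalities of Zaker et al. (2026a, Assumptions 3.5 and 3.9) are therefore infeasible in that case.

### 3.3 Damped Controllers for Subsystems

Fix an integer $\nu\ge\max\{d,2d'+1\}$. Let $\mathscr K$ be the space of polynomial maps $K:\mathbb R^n\to\mathbb R^m$ with $K(0)=0$ and $\deg K\le\nu-d'$, equipped with any norm. We measure triples $\theta=(R,P,K)$, where $R=[A\ B]$, $P=P^\top$ and $K\in\mathscr K$, by $\|R\|+\|P\|+\|K\|$.

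For such a triple, write $g=B\mathcal G$ and define the *damped controller*

$$
k_\theta(x)=K(x)-|x|^{\nu-2d'-1}g(x)^\top Px.\tag{3.4}
$$

For $\mathcal G=I_m$ and $\nu=d$, the added term is $-|x|^{d-1}B^\top Px$. When $d$ is even, the factor $|x|^{d-1}$ takes the controller outside the scope of Theorem 3.2.

Set $F_\theta=A\mathcal F+gK$ and $\tilde F_\theta=A\mathcal F+gk_\theta$. Let $H_\theta$ be the homogeneous part of degree $\nu$ of $F_\theta$, and let $\bar g$ be the homogeneous part of degree $d'$ of $g$.

**Definition 3.4.** The triple $\theta$ is *nondegenerate* if $P\succ0$, $x^\top PH_\theta(x)\le0$ for all $x$, and no nonzero solution of $\dot x=H_\theta(x)$ remains for all $t\ge0$ in

$$
Z_\theta=\{x:x^\top PH_\theta(x)=0,\ \bar g(x)^\top Px=0\}.
$$

For a model-based certificate, the sign condition follows from (2.2) and (2.3) by letting $|x|\to\infty$. Only the condition on solutions is an extra requirement.

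For $\ell\ge2$, let $\mathscr V_\ell$ be the space of functions $V(x)=|x|^2\omega(x/|x|)$, with $V(0)=0$, where $\omega$ is a polynomial of degree at most $\ell$. This finite-dimensional space consists of $C^1$ functions and contains all quadratic forms. Its elements need not be even.

**Lemma 3.5.** *Let $\mathcal T$ be a compact set of nondegenerate triples. There are $\delta_0,C_0>0$ and $\ell_0\ge2$ such that every triple $\theta$ within distance $\delta_0$ of $\mathcal T$ admits $W\in\mathscr V_{\ell_0}$ with*

$$
|\nabla W(x)|\le C_0|x|,\qquad \nabla W(x)^\top\tilde F_\theta(x)\le C_0|x|^2-|x|^{\nu+1}\qquad\text{for all }x.\tag{3.5}
$$

**Proof.** First fix $\theta\in\mathcal T$. The part of degree $\nu$ of $\tilde F_\theta$ is

$$
\tilde H(x)=H_\theta(x)-|x|^{\nu-2d'-1}\bar g(x)\bar g(x)^\top Px.
$$

The field $\Xi(x)=|x|^{1-\nu}\tilde H(x)$, with $\Xi(0)=0$, is homogeneous of degree one and smooth off the origin. It is therefore globally Lipschitz. Its flow $\varphi_t$ is smooth off the origin and commutes with positive scalings. The function $V_0(x)=x^\top Px$ satisfies

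$$
\nabla V_0^\top\Xi=2|x|^{1-\nu}x^\top PH_\theta(x)-2|x|^{-2d'}|\bar g(x)^\top Px|^2\le0.
$$

Suppose that $V_0$ were constant along a nonzero forward orbit. That orbit would lie on an ellipsoid and in $Z_\theta$, where $\tilde H=H_\theta$. After a change of time it would contradict nondegeneracy.

The open sets $\{x:V_0(\varphi_t(x))<V_0(x)\}$ increase with $t$, and we have shown that they cover the unit sphere. By compactness, one of them, say the one for $t=\tau$, contains the sphere. The function

$$
W_0(x)=\int_0^\tau V_0(\varphi_t(x))\,dt
$$

is homogeneous of degree two and smooth off the origin. On the unit sphere,

$$
\nabla W_0^\top\tilde H=\nabla W_0^\top\Xi=V_0(\varphi_\tau(x))-V_0(x)<0.
$$

Approximate $W_0$ on the sphere by a polynomial in the $C^1$ norm, extend homogeneously, and multiply by a large constant. This gives a function $W$ in some $\mathscr V_\ell$ with $\nabla W^\top\tilde H\le-3|x|^{\nu+1}$.

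The remainder $\nabla W^\top(\tilde F_\theta-\tilde H)$ is a sum of continuous homogeneous terms of degrees $2,\dots,\nu$. It is thus at most $C|x|^2+|x|^{\nu+1}$ for some $C$, and so

$$
\nabla W^\top\tilde F_\theta\le C|x|^2-2|x|^{\nu+1}.
$$

Finally, $\tilde F_{\theta'}$ is a linear combination of finitely many fixed continuous homogeneous maps of degrees $1,\dots,\nu$, with coefficients continuous in $\theta'$. Hence the same $W$ satisfies (3.5), with a suitable constant, on an open neighborhood of $\theta$. Finitely many of these neighborhoods cover $\mathcal T$, and their union contains all triples within some distance $\delta_0>0$ of $\mathcal T$. ∎

We can now state the data-based test. Assume that $\mathbf Q_i$ has full row rank. For a candidate $(P,K)$, put

$$
\hat\theta=(\hat R_i,P,K),\qquad k_i=k_{\hat\theta},\qquad \zeta_i=[\mathcal F(x);\mathcal G(x)k_i(x);w].
$$

Given $\varepsilon$ and $\ell$, subsystem $i$ *accepts* the candidate if some $V\in\mathscr V_\ell$ satisfies, for all $x$ and $w$,

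$$
|\nabla V-2Px|\le\varepsilon|x|,\tag{3.6}
$$

$$
\nabla V^\top\hat S_i\zeta_i+|E_i^{1/2}\nabla V|\,|(\mathbf Q_i\mathbf Q_i^\top)^{-1/2}\zeta_i|+\kappa V\le s_i(x,w)+\varepsilon(|x|^2+|w|^2).\tag{3.7}
$$

These constraints are convex in $V$ and involve no unknown matrix. By (3.1), the first two terms of (3.7) add up to $\max_{S\in\mathcal S_i}\nabla V^\top S\zeta_i$.

Let $N(x,w)=|x|^2+|x|^{\nu+1}+|w|^2$. The *residual* $\varrho_i(P,K)$ is the infimum of all $\varrho\ge0$ such that, for all $x$ and $w$,

$$
2x^\top P(F_{\hat\theta}(x)+\hat D_iw)+\kappa x^\top Px\le s_i(x,w)+\varrho N(x,w).\tag{3.8}
$$

It is convex and lower semicontinuous in $K$.

**Lemma 3.6.** *Let $\mathcal T$, $\delta_0$ and $\ell_0$ be as in Lemma 3.5, and let $\beta>0$. There is $c_1>0$, independent of $i$ and of the data, with the following property. If $\varepsilon\in(0,1]$, $\ell\ge\ell_0$, and*

$$
\|\hat D_i\|\le\beta,\qquad \operatorname{dist}(\hat\theta,\mathcal T)\le\delta_0,\qquad \eta_i+\varrho_i(P,K)\le c_1\varepsilon,
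$$

*then subsystem $i$ accepts $(P,K)$.*

**Proof.** Take $W$ from Lemma 3.5 for $\hat\theta$, and let $V=x^\top Px+\lambda W$ with $\lambda\in[0,1]$. The constants below depend only on $\mathcal T$, $\beta$, $\kappa$, $\nu$ and the dictionaries.

We have $|\nabla V|\le C|x|$ and $|\zeta_i|\le C(|x|+|x|^\nu)+|w|$. So the second term of (3.7) is at most $\eta_i|\nabla V||\zeta_i|\le C_1\eta_iN$, for some $C_1\ge1$.

Next, $\hat S_i\zeta_i=\tilde F_{\hat\theta}+\hat D_iw$, and (3.4) gives $x^\top P\tilde F_{\hat\theta}\le x^\top PF_{\hat\theta}$. By (3.5) and Euler's identity $2W=x^\top\nabla W$,

$$
\nabla W^\top(\tilde F_{\hat\theta}+\hat D_iw)+\kappa W\le C_2(|x|^2+|w|^2)-|x|^{\nu+1}.
$$

Together with (3.8), these estimates bound the left side of (3.7) by

$$
s_i+C_1(\eta_i+\varrho_i)N+\lambda\big(C_2(|x|^2+|w|^2)-|x|^{\nu+1}\big).
$$

Choose

$$
\lambda=\frac{\varepsilon}{1+C_0+C_2},\qquad c_1=\frac1{C_1(1+C_0+C_2)}.
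$$

Then $C_1(\eta_i+\varrho_i)\le\lambda$, so the coefficient of $|x|^{\nu+1}$ is nonpositive. The coefficient of $|x|^2+|w|^2$ is at most $\lambda(1+C_2)\le\varepsilon$, which proves (3.7). Inequality (3.6) follows from $\lambda C_0\le\varepsilon$. ∎

### 3.4 Genericity of Nondegenerate Certificates

Let $\mathscr H_P$ be the space of homogeneous polynomial vector fields $h$ of degree $d$ with $x^\top Ph(x)\equiv0$. Adding such a field to the drift leaves (2.2) unchanged.

**Proposition 3.7.** *Let $\mathcal G=I_m$, let $\mathcal F$ be complete, and let $\nu=d$. Let $\theta$ satisfy $P\succ0$, $B\ne0$, and $x^\top PH_\theta(x)\le0$ for all $x$. Then the triple obtained by adding $h$ to the drift is nondegenerate for every $h\in\mathscr H_P$ outside a semialgebraic set of lower dimension.*

**Proof.** After a linear change of coordinates, $P=I$. Let $b$ be a nonzero column of $B$. If the new triple is degenerate, then $H_\theta+h$ has a nonzero solution in $b^\perp$. By homogeneity, we may assume that it starts at a unit vector.

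For $1\le r\le n-1$, let $\mathcal I_r$ be the set of all $(\mathcal L,a,h)$ such that $\mathcal L\subset b^\perp$ is a subspace of dimension $r$, $a\in\mathcal L$ is a unit vector, and the orbit of $H_\theta+h$ through $a$ spans exactly $\mathcal L$. It suffices to prove that $\mathcal I_r$ is semialgebraic with $\dim\mathcal I_r<\dim\mathscr H_P$. We use the dimension theory of semialgebraic sets (Bochnak et al. 1998).

By analyticity, the orbit spans the same space as its Taylor coefficients at $t=0$, which are polynomials in $(a,h)$. Represent $\mathcal L$ by its orthogonal projector $\pi$. By Hilbert's basis theorem, the conditions that all these coefficients lie in $\mathcal L$, and that they have rank less than $r$, are both algebraic. Thus $\mathcal I_r$ is semialgebraic.

Fix $(\mathcal L,a)$. For matrices $M=(I-\pi)M\pi$, define

$$
h_M(x)=(a^\top x)^{d-1}(M-M^\top)x.
$$

These fields form a subspace $\mathscr N\subset\mathscr H_P$ of dimension $r(n-r)$. For $x\in\mathcal L$, we have $h_M(x)=(a^\top x)^{d-1}Mx\in\mathcal L^\perp$.

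Suppose that $h$ and $h+h_M$ both belong to the fiber of $\mathcal I_r$ over $(\mathcal L,a)$. Their solutions through $a$ stay in $\mathcal L$ and solve the same equation $\dot\xi=\pi(H_\theta+h)(\xi)$. They therefore coincide, which forces $h_M(\xi(t))=0$. For small $t$ we have $a^\top\xi(t)\ne0$, and hence $M\xi(t)=0$. These points span $\mathcal L$, so $M=0$.

Each fiber thus maps injectively into $\mathscr H_P/\mathscr N$ and has dimension at most $\dim\mathscr H_P-r(n-r)$. The pairs $(\mathcal L,a)$ form a set of dimension

$$
r(n-1-r)+(r-1)=r(n-r)-1.
$$

Hence $\dim\mathcal I_r\le\dim\mathscr H_P-1$. ∎

**Remark 3.8.** Some condition on the leading terms is unavoidable. The double integrator $\dot\xi_1=\xi_2$, $\dot\xi_2=u$ has a quadratic Lyapunov function under linear feedback. With a complete quadratic dictionary and a strict noise bound, the model with $\dot\xi_1=\xi_2+\gamma(\xi_1^2+\xi_2^2)$ is consistent for small $\gamma>0$. For this model, $\dot\xi_1\ge\gamma\xi_1^2-1/(4\gamma)$. Solutions with large $\xi_1(0)$ blow up under every input.

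## 4 Composed Lyapunov Function for the Infinite Network

We first sum the local inequalities.

**Lemma 4.1.** *Let $(s_i)$ be balanced and $(k_i)$ admissible, and put $\zeta_i=[\mathcal F(x);\mathcal G(x)k_i(x);w]$. Let $V_i\in C^1$ satisfy $\underline\alpha|x|^2\le V_i(x)\le\overline\alpha|x|^2$ and $|\nabla V_i(x)|\le2\overline\alpha|x|$, where $\underline\alpha>0$. Suppose that $\varepsilon\ge0$ and that a bounded sequence of models $S_i'$ satisfies*

$$
\nabla V_i^\top S_i'\zeta_i+\kappa V_i\le s_i(x,w)+\varepsilon(|x|^2+|w|^2)\qquad\text{for all }i,x,w.\tag{4.1}
$$

*Then the corresponding closed-loop network is forward complete, and*

$$
|\mathbf x(t)|^2\le\frac{\overline\alpha}{\underline\alpha}\,e^{-(\kappa-(1+q)\varepsilon/\underline\alpha)t}|\mathbf x(0)|^2.
$$

**Proof.** Let $\mathcal V(\mathbf x)=\sum_iV_i(x_i)$. Along a solution, $\sum_i|\nabla V_i(x_i)^\top\dot x_i|\le2\overline\alpha|\mathbf x||\dot{\mathbf x}|$, which is bounded on compact time intervals. By Fubini's theorem, $\mathcal V(\mathbf x(t))$ is absolutely continuous, and its derivative is almost everywhere the termwise derivative. Summing (4.1) gives

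$$
\dot{\mathcal V}\le-\kappa\mathcal V+(1+q)\varepsilon|\mathbf x|^2\le-\big(\kappa-(1+q)\varepsilon/\underline\alpha\big)\mathcal V.
$$

Gronwall's inequality gives the estimate, which also excludes finite escape times. ∎

### 4.1 From Model-Based Certificates to Data-Driven Stabilization

The designer specifies $\kappa>0$, balanced supply rates $(s_i)$, a closed ball $\mathscr K_0\subset\mathscr K$, and a compact set $\mathscr P$ of matrices with $0\prec\underline pI\preceq P\preceq\overline pI$.

**Assumption 4.2.** Each true subsystem has a model-based certificate $(P_i,K_i)\in\mathscr P\times\mathscr K_0$. The triples $\theta_i=(R_i,P_i,K_i)$ lie in a compact set $\mathcal T$ of nondegenerate triples.

Neither the certificates nor $\mathcal T$ need to be known. Suppose that there are only finitely many triples, up to positive scaling of $P_i$ as in Remark 2.3. Then the second requirement only asks that each of them be nondegenerate, which is generic in the setting of Proposition 3.7.

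> **Algorithm 1.** Data-driven design at subsystem $i$
>
> *Require:* data with $\mathbf Q_i$ of full row rank, the specification above, and parameters $\varepsilon,\delta,\ell$.
>
> 1. Compute $\hat S_i$ and $E_i$.
> 2. Form a finite list of candidates in one of two ways.
>    - (A) Take a finite $\delta$-net of $\mathscr P\times\mathscr K_0$.
>    - (B) If $\mathcal G=I_m$ and $\nu=d$, take a finite $\delta$-net of $\mathscr P$ only. Pair each $P$ with any minimizer $K\in\mathscr K_0$ of the convex function $\varrho_i(P,\cdot)$.
> 3. For each candidate, solve the convex feasibility problem (3.6)–(3.7).
>
> *Ensure:* $k_i=k_{\hat\theta}$ and $V_i=V$ for any accepted candidate, or failure if there is none.

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold, let every $\mathbf Q_i$ have full row rank, and let $0<\varepsilon\le\min\{1,\underline p\}$.*

*(i) If $\sup_i\eta_i<\infty$ and Algorithm 1 succeeds at every subsystem, then the feedback is admissible, and every consistent network satisfies*

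$$
|\mathbf x(t)|^2\le\frac{2\overline p+\varepsilon}{2\underline p-\varepsilon}\,
\exp\!\Big(-\Big(\kappa-\frac{2(1+q)\varepsilon}{\underline p}\Big)t\Big)|\mathbf x(0)|^2,\qquad t\ge0.\tag{4.2}
$$

*In particular, all consistent networks are UGES if $2(1+q)\varepsilon<\kappa\underline p$.*

*(ii) Under Assumption 4.2, there are $c>0$ and $\ell_0$, independent of $i$, $\varepsilon$ and the data, such that Algorithm 1 succeeds at every subsystem whenever*

$$
\sup_i\eta_i\le c\varepsilon,\qquad\delta\le c\varepsilon,\qquad\ell\ge\ell_0.
$$

**Proof.** (i) The triples $\hat\theta$ range over a bounded set, so the controllers (3.4) are admissible. By (3.6) and Euler's identity, $|V_i(x)-x^\top Px|\le\varepsilon|x|^2/2$. By (3.7), inequality (4.1) holds for every model in $\mathcal S_i$. Apply Lemma 4.1 with $\underline\alpha=\underline p-\varepsilon/2\ge\underline p/2$ and $\overline\alpha=\overline p+\varepsilon/2$.

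(ii) We take $c\le1$, so that $\|\hat D_i\|\le\beta:=1+\sup_j\|S_j\|$.

*Option (A).* Let $(P,K)$ be a net point within $\delta$ of $(P_i,K_i)$. Since $\|\hat S_i-S_i\|\le\eta_i$, we have $\|\hat\theta-\theta_i\|\le2c\varepsilon$.

The left sides of (2.2) and (3.8) each consist of a bilinear form in $(x,w)$ and a polynomial in $x$ with terms of degrees $2,\dots,\nu+1$. Their coefficients are Lipschitz functions of the parameters on bounded sets, where the coupling matrices are measured in the induced norm. Hence the two left sides differ by at most $Cc\varepsilon N(x,w)$, with $C$ independent of $i$, $c$, $\varepsilon$ and the data. This shows that

$$
\varrho_i(P,K)\le Cc\varepsilon.\tag{4.3}
$$

If $2c\le\delta_0$ and $(1+C)c\le c_1$, then Lemma 3.6 shows that $(P,K)$ is accepted.

*Option (B).* We first show that nondegeneracy does not depend on $K$, provided that $x^\top PH_\theta\le0$. Let $f_d$ and $K_d$ be the parts of degree $d$ of $A\mathcal F$ and $K$, so that $H_\theta=f_d+BK_d$. The set

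$$
Z_\theta=\{x:B^\top Px=0,\ x^\top Pf_d(x)=0\}
$$

does not depend on $K$. At its points, the nonpositive function $x^\top PH_\theta(x)$ attains its maximum, so its gradient vanishes. Since $B^\top Px=0$ there, we obtain

$$
H_\theta(x)=-P^{-1}\partial f_d(x)^\top Px\qquad(x\in Z_\theta).
$$

This expression does not depend on $K$ either, which proves the claim.

Let $\mathcal T_0$ be the projection of $\mathcal T$ onto the pairs $(R,P)$. By the claim,

$$
\mathcal T'=\{\theta\in\mathcal T_0\times\mathscr K_0:x^\top PH_\theta(x)\le0\text{ for all }x\}
$$

is a compact set of nondegenerate triples. Take $\delta_0$, $\ell_0$ and $c_1$ for $\mathcal T'$.

Let $P$ be a net point within $\delta$ of $P_i$, and let $K$ be the minimizer paired with it. The argument for (4.3) gives

$$
\varrho_i(P,K)\le\varrho_i(P,K_i)\le Cc\varepsilon.
$$

Set $w=0$ in (3.8), use (2.3), and let $|x|\to\infty$ along rays. Since $\varepsilon\le1$, we arrive at

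$$
2x^\top PH_{\hat\theta}(x)\le Cc|x|^{d+1}\ \text{ for all }x,\qquad
\operatorname{dist}((\hat R_i,P),\mathcal T_0)\le2c,\qquad K\in\mathscr K_0.
$$

Any sequence of triples satisfying these three conditions with $c\to0$ is bounded, and all its limit points lie in $\mathcal T'$. So, for small $c$, the three conditions force $\operatorname{dist}(\hat\theta,\mathcal T')\le\delta_0$. Decreasing $c$ further so that $(1+C)c\le c_1$, we conclude by Lemma 3.6. ∎

For small $\sup_i\eta_i>0$, we may take $\varepsilon=\sup_i\eta_i/c$. The rate and overshoot in (4.2) then differ from the model-based values $\kappa$ and $\overline p/\underline p$ by $O(\sup_i\eta_i)$.

The supply rates are needed to run the algorithm, but they play no role in the existence of the controller. By Remark 2.3, any sum-of-quadratics Lyapunov function whose triples lie in a compact nondegenerate set yields a common UGES feedback for all sufficiently accurate data.

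We next compare our conditions with the earlier ones.

**Proposition 4.4.** *Suppose that the hypotheses of Zaker et al. (2026a, Theorem 4.1) hold, and use the supply rates (2.4).*

*(i) Their controllers and the functions $V_i=\mu_ix^\top P_ix$ satisfy (4.1) with $\varepsilon=0$, for all consistent models that obey their prior information on $D_i$.*

*(ii) If, in addition, $\mathcal G=I_m$, $\mathcal F$ is complete, and the noise bound of $\Sigma_i$ is strict, then $\Sigma_i$ has a model-based certificate with $\nu=d$ whose triple is nondegenerate.*

**Proof.** (i) The proofs of their Theorems 3.7 and 3.10 use $S_i$ only through its membership in $\mathcal S_i$ and the prior information on $D_i$. So their ISS inequality holds for all such models. Multiplying it by $\mu_i$ gives (4.1).

(ii) Write $P=\mu_iP_i$ and

$$
\psi(x)=\max_w\big[2x^\top P(A_i\mathcal F(x)+D_iw)+\kappa x^\top Px-s_i(x,w)\big].
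$$

This is a polynomial with terms of degrees $2,\dots,d+1$. Let $\pi$ be the orthogonal projector onto $\ker B_i^\top P$. On this kernel the input does not enter (4.1), so $\psi(\pi x)\le0$. Moreover,

$$
\psi(x)-\psi(\pi x)=(x-\pi x)^\top\int_0^1\nabla\psi\big(\pi x+t(x-\pi x)\big)\,dt,
$$

and $x-\pi x$ is a linear function of $B_i^\top Px$. The right side thus equals $-2x^\top PB_iK(x)$ for a polynomial $K$ of degree at most $d$ with $K(0)=0$. Hence $(P,K)$ is a certificate.

All matrices $A$ near $A_i$ are consistent. By (i), the part of degree $d+1$ of $x^\top PA\mathcal F(x)$ is nonpositive on $\ker B_i^\top P$ for all of them. Since $\mathcal F$ is complete, for $A=A_i$ this part must be negative at every nonzero point of the kernel. Therefore $Z_\theta=\{0\}$. ∎

Thus Lemma 4.1 covers the earlier design at its own noise level. In the setting of part (ii), the earlier hypotheses also imply our local hypothesis. Section 5 shows that the converse fails.

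**Remark 4.5.** The size of the net is independent of the network size, but it grows exponentially with the number of gridded parameters. If a suitable $P$ is known, for example from a physical energy, then option (B) consists of just two convex problems. These problems have finitely many variables and infinitely many constraints, and we do not claim a polynomial-time implementation. The constants $c$ and $\ell_0$ come from compactness, but the guarantee in Theorem 4.3(i) does not require knowing them.

### 4.2 A Closed-Form Controller under Full Actuation

When the matrices (3.2) are positive definite, neither optimization nor Assumption 4.2 is needed.

**Theorem 4.6.** *Let $\mathcal G=I_m$, let every $\mathbf Q_i$ have full row rank, and suppose that $\beta=\sup_i(\|\hat S_i\|+\eta_i)$ is finite. Suppose that $\Gamma_i\succ0$ for all $i$ and that the matrices*

$$
L_i=\mathbf G_i\Pi_i\mathbf Y_i^\top/\lambda_{\min}(\Gamma_i)
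$$

*are uniformly bounded. Then, for every $\kappa>0$, the polynomial feedback*

$$
k_i(x)=-\Big(\kappa+\beta\big(1+2\sqrt q+\|\Psi(x)\|_F^2\big)\Big)L_ix
$$

*is admissible, and every consistent network satisfies $|\mathbf x(t)|^2\le e^{-\kappa t}|\mathbf x(0)|^2$.*

**Proof.** Admissibility follows from the bound on $L_i$. Let $S=[A\ B\ D]\in\mathcal S_i$ and $\Delta=S\mathbf Q_i-\mathbf Y_i$. Then $B\mathbf G_i\Pi_i=(\mathbf Y_i+\Delta)\Pi_i$. With $z=\Pi_i\mathbf Y_i^\top x$, we get

$$
2x^\top B\mathbf G_i\Pi_i\mathbf Y_i^\top x=2|z|^2+2(\Delta^\top x)^\top z\ge|z|^2-|\Lambda_i^\top x|^2=x^\top\Gamma_ix.
$$

Hence $2x^\top BL_ix\ge|x|^2$. Since $\|S\|\le\beta$, we also have

$$
2x^\top A\Psi(x)x\le\beta(1+\|\Psi(x)\|_F^2)|x|^2,\qquad
2x^\top Dw\le\beta\sqrt q\,|x|^2+\frac\beta{\sqrt q}|w|^2.
$$

So $V_i=|x|^2$ satisfies (4.1) with $\varepsilon=0$ and $s_i=\frac{\beta}{\sqrt q}(|w|^2-q|x|^2)$. These supply rates are balanced, and Lemma 4.1 applies. ∎

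**Remark 4.7.** Let $\mathcal G=I_m$, and let $\mathcal F$ be complete of even degree. Suppose that there are finitely many distinct data sets, each with $\mathbf Q_i$ of full row rank, $E_i\succ0$ and $\det\Gamma_i\ne0$. By Corollary 3.3 and the preceding proof, a rational feedback globally stabilizes all models in $\mathcal S_i$ with $w_i=0$ *if and only if* $\Gamma_i\succ0$. In this setting, feasibility of Assumption 3.5 of Zaker et al. (2026a) at every subsystem already implies that the network can be stabilized at any rate. Their coupling bound and small-gain hypothesis can both be dropped.

## 5 Case Study: Single-Torque Spacecraft

Stabilizing the angular velocity of a known rigid body with one torque is a classical problem (Aeyels & Szafranski 1988). We consider an unknown infinite cascade of such bodies, with $\mathbf M_1=\emptyset$ and $\mathbf M_i=\{i-1\}$ for $i\ge2$:

$$
\dot x_i=(bb^\top-I)x_i+f_2(x_i)+bu_i+D_iw_i,\qquad\|D_i\|\le0.15.
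$$

Here $b=(1,1,1)^\top$, and $f_2(\xi)=(\xi_2\xi_3,-2\xi_1\xi_3,\xi_1\xi_2)^\top$ is Euler's vector field in scaled coordinates. The linear part has the unstable eigenvalue $2$. We use the complete quadratic dictionary, $\mathcal G=1$ and $\nu=2$. All estimates below are analytic.

**Rational feedback.** If the noise bound of even one subsystem is strict, then by Corollary 3.3 no admissible rational feedback makes all consistent networks UGAS.

**Damped feedback.** Write $r=|x|$ and $y=b^\top x$. Take $P=I$ and $K(x)=-y$, so that $F_\theta=-x+f_2$. This pair satisfies (2.2) with $\kappa=3/2$ and the balanced supply rates $s_i=(|w|^2-|x|^2)/4$.

The unit vector $a=(2,-1,2)^\top/3$ satisfies $a^\top b=1$ and $a^\top f_2(x)=(y^2-r^2)/3$. Along a nonzero solution of $\dot x=f_2(x)$ in $\{y=0\}$, the radius would be constant while $a^\top x$ decreased linearly. This is impossible, so the triple is nondegenerate and Theorem 4.3 applies.

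To obtain an explicit noise threshold, we check (4.1) directly for

$$
k(x)=-(1+|x|)\,b^\top x,\qquad V(x)=|x|^2+\tfrac12|x|\,a^\top x.
$$

We have $r^2/2\le V\le3r^2/2$ and $|\nabla V|\le3r$. With $w=0$, the true closed loop is $-x+\tilde H$, where $\tilde H=f_2-ryb$. Euler's identity gives $\nabla V^\top(-x)=-2V$, and

$$
\begin{aligned}
\nabla V^\top\tilde H&=-2ry^2+\tfrac16r(y^2-r^2)-\tfrac12r^2y-\tfrac12(a^\top x)y^2\\
&\le-\tfrac43ry^2+\tfrac12r^2|y|-\tfrac16r^3\le\big(\tfrac3{64}-\tfrac16\big)r^3\le-\tfrac19r^3.
\end{aligned}
$$

Suppose that $\eta_i\le1/160$ for all $i$. Then $\|S-S_i\|\le1/80$ for all $S\in\mathcal S_i$. Also, $|\zeta_i|\le(1+\sqrt3)(r+r^2)+|w|$. Since $3(1+\sqrt3)/80<1/9$ and $3(0.15+1/80)<1/2$, we obtain

$$
\nabla V^\top S\zeta_i\le-2V+\tfrac19r^2+\tfrac12r|w|\le-\tfrac34V+\tfrac14(|w|^2-r^2).
$$

By Lemma 4.1, every consistent network satisfies

$$
|\mathbf x(t)|^2\le3e^{-3t/4}|\mathbf x(0)|^2.
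$$

The damped feedback therefore tolerates a noise-to-excitation ratio of $1/160$, whereas rational feedback fails under every strict noise bound.

## 6 Conclusion

For underactuated subsystems with constant input matrices and complete dictionaries of even degree, a parity argument rules out rational controllers under any strict noise bound. A homogeneous damping term removes this obstruction when the true network has uniformly nondegenerate quadratic certificates. Sufficiently accurate data then yield a static decentralized feedback that makes all consistent infinite networks UGES at nearly the model-based rate. Under uniformly certified full actuation, a closed-form controller achieves any rate without a small-gain test. It remains open whether the grid in Algorithm 1 can be replaced by a single convex program, and what the largest tolerable noise level is in the underactuated case.
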